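# A classification of the testable families of fermionic and bosonic states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Five classes of pure states were recently shown to be testable with a number of copies independent of the number $n$ of modes: fermionic Gaussian states, Slater determinants, bosonic Gaussian states, zero-mean bosonic Gaussian states, and coherent states. We prove that this list is complete. Among families closed under passive linear optics, tensor products, and passage to approximate tensor factors:

1. A family of pure states has size-independent sample complexity if and only if it is one of the five classes or is defined by a rule on the total particle number.
2. Every other family of pure states requires $\Omega(\sqrt{n/\log n})$ copies. For bosons, this rate assumes a tail condition on the photon number.
3. If the family contains a mixed state, only the particle-number rules remain testable.

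The lower bounds allow collective measurements and two-sided error. They apply to the states prepared in boson sampling, Gaussian boson sampling, and fermion sampling. Permanents, the bosonic counterpart of Slater determinants, require $n/2-O(1)$ copies. The proof uses members of the family as a reference frame for the unitary group that mixes the tester's copies. The main technical step is a stability theorem for cumulants whose constants do not depend on the number of copies.

## 1 Introduction

A property tester receives copies of an unknown quantum state and decides whether the state belongs to a given class or is far from it. For a few classes, the number of copies needed does not grow with the system. The classic examples are product states [HM13] and stabilizer states [GNW21].

Iyer, O'Gorman, Parekh, Thompson, and Zhao [IOP+26] added five classes of fermionic and bosonic states to these examples. They give a sufficient condition for testability, a spectral gap, and verify it one class at a time. A sufficient condition cannot tell us when to stop looking. For instance, Slater determinants are on their list, but their bosonic counterparts, Fock states sent through an interferometer, are not.

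**Question 1.1.** *Is there a sixth class?*

To make the question precise, we single out three features that the five classes share.

- **No preferred modes.** An interferometer maps members to members.
- **Composition.** Two members placed side by side form a member.
- **Heredity.** A state outside the class cannot be brought arbitrarily close to it by appending unrelated modes.

These conditions do not refer to quadratic Hamiltonians or polynomial equations, and a continuum of families satisfy them. We show that, apart from families defined by counting particles, testability selects exactly the five classes.

### 1.1 Main results

Fermionic states are always assumed to commute with parity, and $\mathrm{dist}$ denotes trace distance. A *family* is a sequence $\mathcal C=(\mathcal C_n)_{n\ge1}$, where $\mathcal C_n$ is a set of $n$-mode states.

**Definition 1.2 (Testability).** A $k$-copy $\varepsilon$-tester for $\mathcal C_n$ is an operator $0\preceq A\preceq I$ such that $\mathrm{tr}(A\rho^{\otimes k})\ge 2/3$ for $\rho\in\mathcal C_n$, and $\mathrm{tr}(A\rho^{\otimes k})\le 1/3$ whenever $\mathrm{dist}(\rho,\mathcal C_n)\ge\varepsilon$. For a family of pure states, the input is promised to be pure. Let $t_{\mathcal C}(n,\varepsilon)$ be the least such $k$. The family is *testable* if $\sup_n t_{\mathcal C}(n,\varepsilon)<\infty$ for every $\varepsilon>0$.

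**Definition 1.3 (Linear-optical family).** The *stable distance* of a state $\chi$ from $\mathcal C$ is
$$\mathrm{sdist}(\chi,\mathcal C)=\inf_\omega\ \mathrm{dist}(\chi\otimes\omega,\mathcal C),$$
where $\omega$ ranges over states on any number of modes, possibly zero. We call $\mathcal C$ *linear-optical* if:

- **(F1)** each $\mathcal C_n$ contains the vacuum and is invariant under passive unitaries;
- **(F2)** tensor products of members are members;
- **(F3)** every $\chi$ with $\mathrm{sdist}(\chi,\mathcal C)=0$ is a member.

Axiom (F3) implies that each $\mathcal C_n$ is closed. For closed families of pure states, it follows from the usual resource-theoretic requirement that marginals of members be mixtures of members (see Lemma 4.1).

Some families are testable just by counting particles. Let $\mathcal V$ consist of the vacuum alone. For $1\le m\le\infty$, let $\mathcal N_m$ consist of all pure states with a definite particle number modulo $m$. Here $m=\infty$ means a definite particle number, and for fermions a finite $m$ is taken to be even. We call the families in Table 1 *listed*.

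| Family | Particles | Symmetry of $k$ copies | Upper bound |
|---|---|---|---|
| Slater determinants $\mathcal S$ | fermions | $\mathrm U(k)$ | [IOP+26] |
| Gaussian states $\mathcal G_f$ | fermions | $\mathrm O(k)$ | [IOP+26] |
| Coherent states $\mathrm{Coh}$ | bosons | $\mathrm U(k-1)$ | [IOP+26] |
| Zero-mean Gaussian states $\mathcal G_{b,0}$ | bosons | $\mathrm O(k)$ | [IOP+26] |
| Gaussian states $\mathcal G_b$ | bosons | $\mathrm O(k-1)$ | [IOP+26] |
| Vacuum $\mathcal V$ | both | $\mathrm U(k)$ | particle counting |
| Number rules $\mathcal N_m$ | both | permutations and phases | particle counting |

*Table 1: The listed families. All of their members are pure.*

**Theorem 1.4 (Classification).** *Every listed family is linear-optical and has $t_{\mathcal C}(n,\varepsilon)=O(1/\varepsilon^2)$. For every other linear-optical family of pure states, there is an $\varepsilon>0$ such that $t_{\mathcal C}(n,\varepsilon)\to\infty$ as $n\to\infty$.*

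The upper bounds for the five Gaussian classes are [IOP+26, Theorem 1.4]. Our contribution is the converse, which makes no assumption on energy.

**Remark 1.5.** Each axiom is needed. The Fock basis states violate only (F1). The pure states with a definite particle number at most one violate only (F2). The Slater determinants with even particle number violate only (F3). All three families are testable. On the other hand, the zero-mean pure Gaussian states with squeezing at most $s$ form an unlisted linear-optical family for each $s>0$.

Call a state *light-tailed* if $\langle e^{\tau N}\rangle<\infty$ for some $\tau>0$, where $N$ is the number operator. This includes all fermionic states, all Gaussian states, and all finite superpositions of Fock states.

**Theorem 1.6 (Polynomial gap).** *Let $\mathcal C$ be an unlisted linear-optical family of pure states whose light-tailed members are dense in each $\mathcal C_n$. Then there is an $\varepsilon>0$ such that*
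$$t_{\mathcal C}(n,\varepsilon)=\Omega\big(\sqrt{n/\log n}\big).$$

Both $\varepsilon$ and the implied constant depend on $\mathcal C$. We do not know whether the exponent $1/2$ is optimal.

Next, let $\mathcal M_m$ consist of all states, pure or mixed, supported on a single residue class of $N$ modulo $m$.

**Theorem 1.7 (Mixed states).** *A linear-optical family containing a mixed state is testable if and only if it equals $\mathcal M_m$ for some $1\le m\le\infty$.*

The proofs also apply directly to concrete families, with no need to check (F3).

**Theorem 1.8 (Sampling states and permanents).** *Let $\mathcal C_n$ consist of all outputs of $n$-mode interferometers whose input is a product of vacuum modes and of*

1. *single photons (boson sampling);*
2. *squeezed vacua with a fixed nonzero squeezing (Gaussian boson sampling);*
3. *fermionic states $(|0011\rangle+|1100\rangle)/\sqrt2$ (fermion sampling); or*
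4. *arbitrary bosonic Fock states (permanents).*

*In cases 1–3, $t_{\mathcal C}(n,\varepsilon)=\Omega(\sqrt{n/\log n})$ for every fixed $\varepsilon\in(0,1)$. In case 4, $t_{\mathcal C}(n,\varepsilon_0)\ge n/2-O(1)$ for an absolute constant $\varepsilon_0>0$.*

### 1.2 Technical overview

We hide a nonmember next to many copies of a member $\phi$, which we call the *reservoir*. The argument has four steps.

1. **Symmetrize the tester.** By (F1), a $k$-copy tester may be averaged over interferometers. Howe duality then places it in the algebra generated by the group $\mathrm U(k)$ that mixes the copies.
2. **Build a reference frame.** The $k$ copies of $\phi^{\otimes M}$ are also $M$ copies of $\phi^{\otimes k}$. For large $M$ they reveal an unknown rotation in $\mathrm U(k)$, up to the symmetries of $\phi^{\otimes k}$. Relative to this frame we can exchange two states that transform alike under those symmetries, using an operator that commutes with the tester.
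3. **Identify the symmetries.** Only the groups in Table 1 occur. A testable family must therefore contain every state that shares the symmetry of its least symmetric member.
4. **Count modes.** An approximate symmetry of $\phi^{\otimes k}$ nearly preserves its cumulants in Frobenius norm, uniformly in $k$. Constant accuracy in Step 2 is then enough, and it costs $O(k^2\log k)$ modes.

**Displaced bosonic states.** One case needs a separate argument. If $\phi$ is a displaced Fock state, the effect of a phase on one copy can be nearly undone by a rotation through an angle $O(k^{-1/2})$. Thus $\phi^{\otimes k}$ has approximate symmetries far from its exact ones. We show that this obstructs the proof only when the family contains *all* displaced Fock states. Very bright states then provide an almost noiseless frame.

### 1.3 Related work

**Gaussian testing.** Mode-independent testers were obtained in [IOP+26] and, independently, in [YPH+26, WL26, BCWW26]. Each of these works treats some or all of the same five classes. Their lower bounds concern the dependence on accuracy and confidence. To our knowledge, no converse identifying the testable families was known.

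**Lower bounds for particular classes.** Testing against all *mixed* Gaussian states requires exponentially many copies for fermions [BMEL25], and for bosons in a suitable parameter regime [GWM+25]. Theorem 1.7 is quantitatively weaker but covers every linear-optical family with a mixed member. Among pure states of qudits, matrix product states require $\Omega(\sqrt n)$ copies [SW22].

**Reference frames.** It is standard that an asymmetric state lets one simulate operations that break a symmetry [KMP04, BRS07], and that a good frame is barely disturbed in the process [vLWW23]. Characteristic functions and stabilizer subgroups govern conversions between pure states under a symmetry [MS13, YMST24]. Lemma 3.1 is a version of these ideas, applied to the group that mixes a tester's copies. A related effect for qubits is that a few non-Clifford gates remove the extra symmetries of Clifford tensor powers [HMH+23].

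**Characterizations of Gaussianity.** That only Gaussian product states remain product under nontrivial mixing is the quantum Darmois–Skitovich theorem; see [Cue20] for a stable version. Identifying a mixing matrix through cumulants is the basis of independent component analysis [Com94]. Our use of zeros of the Bargmann function goes back to Hudson [Hud74].

## 2 Preliminaries

**Notation.** We identify pure states with unit vectors and write $a_\ell,a_\ell^\dagger$ for the ladder operators of either statistics. The passive unitary associated with $U\in\mathrm U(n)$ is $\Gamma(U)$. The Frobenius norm of a matrix or tensor is $\|\cdot\|_2$, and $\mathbf 1\in\mathbb C^k$ is the all-ones vector.

Let $\mu_m$ be the group of $m$th roots of unity, with $\mu_\infty=\mathrm U(1)$. For a state $\rho$, let $m(\rho)$ be the greatest common divisor of the differences between its possible particle numbers, or $\infty$ if there is only one. Thus $\zeta^N$ is a scalar on the support of $\rho$ exactly when $\zeta\in\mu_{m(\rho)}$.

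The letter $C$ denotes constants that may depend on the fixed states under discussion. They never depend on $k$, on $n$, or on the matrix $R$ below.

### 2.1 Representation theory

The space of $k$ copies of $n$ modes is the Fock space of $\mathbb C^k\otimes\mathbb C^n$. Its ladder operators are $a_{i,\ell}$, for copy $i$ and mode $\ell$. A matrix $R\in\mathrm U(k)$ acts by $\pi(R)=\Gamma(R\otimes I)$, so that
$$\pi(R)^\dagger a_{i,\ell}\,\pi(R)=\sum_jR_{ij}a_{j,\ell}.$$

**Fact 2.1 (Howe duality [How95]).** *For both statistics, a bounded operator commuting with $\Gamma(U)^{\otimes k}$ for all $U\in\mathrm U(n)$ belongs to the von Neumann algebra generated by $\pi(\mathrm U(k))$.*

For a pure state $\rho$, put $v_\rho=\rho^{\otimes k}$. For a mixed state, let $v_\rho$ be a purification of $\rho^{\otimes k}$, with $\pi$ acting trivially on the purifying system. Define the continuous function
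$$f_\rho(R)=\langle v_\rho|\pi(R)|v_\rho\rangle .$$

Regrouping modes identifies $v_{\rho\otimes\sigma}$ with $v_\rho\otimes v_\sigma$, and $\pi$ with $\pi\otimes\pi$. For fermions, regrouping introduces signs that depend only on the parities of the blocks, and these do not change the states. The vacuum has $f=1$.

### 2.2 Fermions and bosons

The *mean* of a light-tailed state $\psi$ is $\alpha(\psi)=(\langle a_\ell\rangle)_\ell$. For bosons, its *centered version* is $\psi^\circ=D(-\alpha(\psi))\psi$, where $D(\beta)=\exp(\beta\cdot a^\dagger-\bar\beta\cdot a)$. Displacements preserve light tails, since the condition is equivalent to a Gaussian tail bound on the heterodyne distribution. For fermions, $\alpha(\psi)=0$ and $\psi^\circ=\psi$.

**Fact 2.2 (Normal forms).** *Up to normalization and a passive unitary, every pure fermionic Gaussian state has the form*
$$a_1^\dagger\cdots a_q^\dagger\exp\Big(\tfrac12\sum_{\ell,\ell'>q}Z_{\ell\ell'}a_\ell^\dagger a_{\ell'}^\dagger\Big)|0\rangle .$$
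*Every zero-mean pure bosonic Gaussian state has this form with $q=0$. In both cases, $Z=0$ if and only if all $\langle a_\ell a_{\ell'}\rangle$ vanish.*

The *Bargmann function* of a bosonic pure state $\phi$ is the entire function $F$ with $\phi=F(a^\dagger)|0\rangle$. It obeys $|F(z)|\le e^{\|z\|^2/2}$, and convergence of vectors implies locally uniform convergence of their Bargmann functions. If $F$ has no zero, the growth bound forces $\log F$ to be a polynomial of degree at most two. Hence the Bargmann function of a non-Gaussian state has a zero.

### 2.3 Cumulants

Let $x_u$ range over the creation and annihilation operators. The cumulants $\kappa$ of a light-tailed state are defined recursively by
$$\langle x_{u_1}\cdots x_{u_p}\rangle=\sum_{P}\mathrm{sgn}(P)\prod_{B\in P}\kappa(u_B).\tag{2.1}$$
The sum is over partitions of $\{1,\dots,p\}$, and each block keeps its original order. For bosons, $\mathrm{sgn}(P)=1$. For fermions only even blocks occur, and $\mathrm{sgn}(P)$ is the sign of the permutation that lists the blocks consecutively.

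**Fact 2.3 (Standard properties; see [BR97, §5.2]).** *Cumulants are multilinear in the operators, and those of order at least two are unchanged by displacement. In a product state they vanish unless all operators act on one factor. A light-tailed state is determined by its cumulants, and it is Gaussian if and only if all cumulants of order at least three vanish.*

For bosons, the last sentence holds because light tails make the distribution of every quadrature determined by its moments.

A *pattern* $s\in\{+,-\}^p$ records which of $p$ operators are creation ($+$) and annihilation ($-$) operators. Let $\kappa_s(\phi)$ be the tensor of cumulants with that pattern. Put $R^-=R$ and $R^+=\bar R$. Fact 2.3 gives
$$\kappa_s\big(\pi(R)\phi^{\otimes k}\big)=\kappa_s(\phi)\otimes T_s(R),\qquad T_s(R)=\sum_{j=1}^kR^{s_1}e_j\otimes\cdots\otimes R^{s_p}e_j.\tag{2.2}$$

### 2.4 Statistics

**Fact 2.4 (Hypothesis selection [DL01, Chapter 6]).** *Suppose an unknown distribution is within total variation distance $\eta$ of one of $L$ known distributions. From $O(\eta^{-2}\log(2L/\beta))$ samples one can select, with probability at least $1-\beta$, a known distribution within $4\eta$ of the unknown one.*

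## 3 The central framework: Lower bounds from reference frames

In this section $\mathcal C$ satisfies (F1) and (F2), and states may be mixed.

### 3.1 Hiding a nonmember

A *frame estimator* for a state $\Phi$ is a POVM $(Q_x)$ on the space containing $v_\Phi$, with outcomes $x$ in a finite subset of $\mathrm U(k)$. When it is applied to $\pi(S)v_\Phi$, its *error* is the random matrix $R=S^{-1}x$.

**Lemma 3.1 (Hiding).** *Let $\Phi$ and $\psi'$ be members, and let $\mathrm{sdist}(\psi,\mathcal C)\ge\varepsilon>0$. Suppose $\Phi$ has a frame estimator whose error satisfies*
$$\mathbb E\,\mathrm{Re}\big[f_\psi(R)\overline{f_{\psi'}(R)}\big]\ge0.99\qquad\text{for every }S\in\mathrm U(k).$$
*Then $t_{\mathcal C}(n,\varepsilon)>k$ whenever $\psi\otimes\Phi$ and $\psi'\otimes\Phi$ have at most $n$ modes.*

*Proof.* Pad $\psi$ and $\psi'$ with vacuum modes so that both products have $n$ modes. Then $\psi'\otimes\Phi$ is a member and $\psi\otimes\Phi$ is $\varepsilon$-far from $\mathcal C_n$.

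Suppose $A$ is a $k$-copy tester. Since $\mathcal C_n$ is invariant under passive unitaries, we may replace $A$ by its average under conjugation by $\Gamma(U)^{\otimes k}$. By Fact 2.1, $A$ then commutes with every bounded operator that commutes with $\pi$. Define
$$W_0=\sum_x\pi(x)|v_\psi\rangle\langle v_{\psi'}|\pi(x)^\dagger\otimes Q_x,\qquad W=\int_{\mathrm U(k)}\pi(S)^\dagger W_0\,\pi(S)\,dS .$$
The operator $W_0$ is the compression of a direct sum of contractions by the isometry $\xi\mapsto((I\otimes\sqrt{Q_x})\xi)_x$. Therefore $\|W\|\le1$. By invariance of Haar measure, $W$ commutes with $\pi$, and hence with $A$.

Put $\Psi=v_\psi\otimes v_\Phi$ and $\Psi'=v_{\psi'}\otimes v_\Phi$. Expanding the definition gives
$$\langle\Psi|W|\Psi'\rangle=\int\mathbb E\big[f_\psi(R)\overline{f_{\psi'}(R)}\big]\,dS .$$
Its real part is at least $0.99$, so $\|\Psi-W\Psi'\|$ and $\|W^\dagger\Psi-\Psi'\|$ are at most $\sqrt{0.02}$. Since $AW=WA$,
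$$\langle\Psi|A\Psi\rangle-\langle\Psi'|A\Psi'\rangle=\langle\Psi|A(\Psi-W\Psi')\rangle+\langle W^\dagger\Psi-\Psi'|A\Psi'\rangle .$$
The two acceptance probabilities thus differ by at most $2\sqrt{0.02}<1/3$, a contradiction. ∎

### 3.2 The size of the reservoir

**Theorem 3.2 (Lower bounds from approximate symmetries).** *Let $\phi\in\mathcal C_r$ and $\psi'\in\mathcal C$, and let $\mathrm{sdist}(\psi,\mathcal C)\ge\varepsilon>0$, where $\psi$ and $\psi'$ have at most $n_0$ modes. Fix $k$, and suppose that for some $\delta\in(0,1)$,*
$$1-|f_\phi(R)|^2\le\delta^2\quad\Longrightarrow\quad\mathrm{Re}\big[f_\psi(R)\overline{f_{\psi'}(R)}\big]\ge0.995 .\tag{3.1}$$
*Suppose the orbit $\pi(\mathrm U(k))v_\phi$ contains a $(\delta/11)$-net of size $L$ in trace distance. Then $t_{\mathcal C}(n,\varepsilon)>k$ for all $n\ge n_0+C_0\,r\,\delta^{-2}\log(2L)$, where $C_0$ is an absolute constant.*

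*Proof.* Put $\eta=\delta/11$. Let $\{\pi(x)v_\phi\}$ be the net, and let $d$ be the dimension of its span. Consider the uniform POVM $d\,|u\rangle\langle u|\,du$ on this span, completed by the projector onto its orthogonal complement.

For two net points at trace distance $\tau$, the difference of their projectors has nonzero eigenvalues $\pm\tau$. Their outcome distributions therefore have total variation distance
$$\frac{\tau d}{2}\,\mathbb E\big||u_1|^2-|u_2|^2\big|=\frac\tau2\,\mathbb E|X-Y|=\frac\tau2 .$$
Here $X,Y$ are independent exponential variables of mean one, obtained by writing $u$ as a normalized Gaussian vector.

Take $\Phi=\phi^{\otimes M}$. Apply this POVM to each factor of $\pi(S)v_\Phi=(\pi(S)v_\phi)^{\otimes M}$, and select a net point by Fact 2.4 with $\beta=1/400$. This needs $M=O(\delta^{-2}\log(2L))$.

On success, the selected distribution is within $5\eta$ of that of the net point nearest to $\pi(S)v_\phi$. The selected state is then within $10\eta+\eta=\delta$ of $\pi(S)v_\phi$, which means that $1-|f_\phi(R)|^2\le\delta^2$. By (3.1), the expectation in Lemma 3.1 is at least $0.995-2\beta=0.99$. ∎

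**Corollary 3.3 (Exact symmetries).** *Let $\phi,\psi,\psi'$ be as above. Suppose that for every $k$, we have $f_\psi(R)\overline{f_{\psi'}(R)}=1$ whenever $|f_\phi(R)|=1$. Then $t_{\mathcal C}(n,\varepsilon)\to\infty$.*

*Proof.* For fixed $k$, compactness of $\mathrm U(k)$ provides both a $\delta$ satisfying (3.1) and a finite net. ∎

## 4 The listed families

### 4.1 Axioms and testers

**Lemma 4.1.** *The listed families and the families $\mathcal M_m$ are linear-optical, and they have $t_{\mathcal C}(n,\varepsilon)=O(1/\varepsilon^2)$.*

*Proof.* These families are closed and satisfy (F1) and (F2). We check (F3).

For a listed family other than $\mathcal G_{b,0}$, a suitable measurement of some of the modes of a member leaves a member on the remaining modes. One uses heterodyne detection for $\mathrm{Coh}$ and $\mathcal G_b$, and occupation numbers otherwise. Marginals of members are therefore mixtures of members.

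If $\mathrm{sdist}(\chi,\mathcal C)=0$, then $\chi\otimes\omega$ can be made arbitrarily close to a pure state, so $\chi$ is pure. It is also a limit of mixtures of members, so some members have fidelity with $\chi$ tending to one. By closedness, $\chi$ is a member. Axiom (F3) passes to the intersection $\mathcal G_{b,0}=\mathcal G_b\cap\mathcal N_2$.

For $\mathcal M_m$, if $\chi\otimes\omega$ is $\eta$-close to a member, then some value of $N$ modulo $m$ has probability at least $1-\eta$ in $\chi$. Letting $\eta\to0$ gives (F3).

The five Gaussian classes have $O(1/\varepsilon^2)$-copy testers by [IOP+26, Theorem 1.4]. For $\mathcal N_m$ and $\mathcal M_m$, measure $N$ modulo $m$ on each copy and accept if all outcomes agree. If some outcome has probability $p$, projecting onto it gives a member within distance $\sqrt{1-p}$. An $\varepsilon$-far state is thus accepted with probability at most $(1-\varepsilon^2)^{k-1}$. For $\mathcal V$, accept if no particle is seen. ∎

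### 4.2 Envelopes and symmetries

Every pure state $\phi$ lies in a smallest listed family $\mathcal E(\phi)$, its *envelope*. If $\phi$ is not Gaussian, this is $\mathcal N_{m(\phi)}$. If $\phi$ is Gaussian, it is the smallest among $\mathcal V$ and the five classes that contains $\phi$. That family does lie inside $\mathcal N_{m(\phi)}$, because a nonzero mean forces $m(\phi)=1$ and a nonzero $\langle a_\ell a_{\ell'}\rangle$ forces $m(\phi)\le2$.

**Lemma 4.2 (Generic member).** *A family $\mathcal C$ of pure states satisfying (F1) and (F2) has a member $\phi$ with $\mathcal C\subseteq\mathcal E(\phi)$. If the light-tailed members are dense, $\phi$ can be chosen light-tailed.*

*Proof.* The listed families contain no infinite strictly increasing chain, since a positive integer has finitely many divisors. Choose a member $\phi$ with maximal envelope. For any member $\phi'$, the family $\mathcal E(\phi\otimes\phi')$ contains $\phi$ and $\phi'$ by Lemma 4.1. By maximality it equals $\mathcal E(\phi)$. For the second statement, argue among the light-tailed members and take closures. ∎

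The envelope of a zero-mean state is never $\mathrm{Coh}$ or $\mathcal G_b$. To each of the other listed families $\mathcal E$ we attach a group $H_k(\mathcal E)$ and a modulus:

- for $\mathcal V$ and $\mathcal S$, the group $\mathrm U(k)$ and modulus $\infty$;
- for $\mathcal G_f$ and $\mathcal G_{b,0}$, the group $\mathrm O(k)$ and modulus $2$;
- for $\mathcal N_m$, the monomial matrices with nonzero entries in $\mu_m$, and modulus $m$.

The *charge* of a member of $\mathcal E$ is its particle number reduced by this modulus.

**Lemma 4.3.** *If $\psi\in\mathcal E$ has charge $q$ and $h\in H_k(\mathcal E)$, then $\pi(h)v_\psi=\theta(h)^qv_\psi$, for a phase $\theta(h)$ that does not depend on $\psi$.*

*Proof.* In $k$ copies of the state in Fact 2.2, the exponent is a combination of the operators $\sum_ia^\dagger_{i,\ell}a^\dagger_{i,\ell'}$, which are invariant under $\mathrm O(k)$. Each filled fermionic mode contributes $\prod_ia^\dagger_{i,\ell}$, which any unitary $h$ multiplies by $\det h$. This covers the first two cases.

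For $\mathcal N_m$, a phase $\zeta\in\mu_m$ on one copy contributes $\zeta^q$. A transposition of copies contributes $(-1)^q$ for fermions and $1$ for bosons. ∎

## 5 Approximate symmetries of a tensor power

In this section $\phi$ is a fixed light-tailed pure state. For $R\in\mathrm U(k)$ we write
$$v=\phi^{\otimes k},\qquad v'=\pi(R)v,\qquad\delta=\mathrm{dist}(v,v')=\sqrt{1-|f_\phi(R)|^2}.$$

### 5.1 Stability of cumulants

The cumulant tensor of order $p$ has on the order of $k^p$ entries, so comparing entries one at a time would lose a power of $k$. We use a single observable of bounded variance instead.

**Lemma 5.1.** *Let $\kappa_p$ and $\kappa_p'$ be the tensors of all cumulants of order $p$ of $v$ and $v'$. If $\delta\le1/2$, then $\|\kappa_p'-\kappa_p\|_2\le C_p\delta$, where $C_p$ depends only on $\phi$ and $p$.*

*Proof.* Put $\Delta_p=\kappa_p'-\kappa_p$. We induct on $p$, which we may take to be even for fermions. Define the Wick polynomials relative to $v$ (compare [LM16] for commuting variables) by
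$$[x_u]=\sum_{Y\subseteq\{1,\dots,p\}}\ \sum_{P\text{ partition of }Y}\mathrm{sgn}(P,Y^c)\prod_{B\in P}\big(-\kappa(u_B)\big)\prod_{y\in Y^c}x_{u_y}.$$
Here $u=(u_1,\dots,u_p)$, the last product keeps its original order, and the sign treats $Y^c$ as one more block. The adjoint of a Wick polynomial is the Wick polynomial of the adjoint word.

Substitute (2.1) for the state $v'$. For each block that can come from either the definition above or (2.1), the two contributions add up to $\kappa'-\kappa$. Fermionic signs multiply consistently because all blocks are even. We obtain two rules.

- The expectation $\langle[x_u]\rangle_{v'}$ is the sum (2.1) with every block weighted by $\Delta$.
- The expectation $\langle[x_{\tilde u}][x_u]\rangle_{v'}$ is the corresponding sum over partitions of $2p$ positions. A block inside one word is weighted by $\Delta$. A *crossing* block, which meets both words, is weighted by $\kappa'$.

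The same rules hold in the state $v$, with $\Delta=0$ and $\kappa'=\kappa$.

Choose coefficients with $\|c\|_2=1$ and $\sum_uc_u\Delta_p(u)=\|\Delta_p\|_2$. Set $O=\sum_uc_u[x_u]$ and $\mu=\langle O\rangle_{v'}$. The first rule gives $\langle O\rangle_v=0$. A partition with at least two blocks contributes at most $\prod_B\|\Delta_{|B|}\|_2$ to $|\mu|$, so the induction hypothesis gives
$$\big|\mu-\|\Delta_p\|_2\big|\le C\delta .\tag{5.1}$$

We next bound $\|(O-\mu)v'\|^2=\langle O^\dagger O\rangle_{v'}-|\mu|^2$. The partitions without a crossing block sum to $|\mu|^2$, so fix a partition that has one. Its noncrossing blocks have size less than $p$. By induction, contracting them into the two coefficient tensors leaves tensors of Frobenius norm at most $C$.

View each crossing block as a matrix between its indices in the first word and its indices in the second. In this view, $T_s(R)$ has the form $\sum_j|y_j\rangle\langle y_j'|$ for two orthonormal families, and has operator norm one. By (2.2), the block has operator norm at most $\sum_s\|\kappa_s(\phi)\|_2$, where $s$ runs over patterns of the block's length. The partition therefore contributes at most $C$. The number of partitions depends only on $p$, so $\|(O-\mu)v'\|\le C$. The same argument applied to $\langle OO^\dagger\rangle_v$ gives $\|O^\dagger v\|\le C$.

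Finally,
$$\mu\,\langle v|v'\rangle=\langle O^\dagger v|v'\rangle-\langle v|(O-\mu)v'\rangle .$$
Since $O^\dagger v\perp v$ and $(O-\mu)v'\perp v'$, each term on the right has modulus at most $C\delta$. Also $|\langle v|v'\rangle|\ge\sqrt3/2$. Hence $|\mu|\le C\delta$, and (5.1) completes the induction. ∎

### 5.2 Rounding to a symmetry

**Lemma 5.2.** *Let $\mathcal E=\mathcal E(\phi^\circ)$. There is a $\delta_0>0$, independent of $k$, such that the following holds when $\delta\le\delta_0$. We can write $R=e^Kh$ with $h\in H_k(\mathcal E)$, $K$ skew-Hermitian, and $\|K\|_2\le C\delta$. If $\alpha(\phi)\ne0$, then also $\|R\mathbf 1-\mathbf 1\|\le C\delta$.*

*Proof.* By Lemma 5.1 and (2.2), each fixed pattern $s$ with $\kappa_s(\phi)\ne0$ satisfies
$$\|T_s(R)-T_s(I)\|_2\le C\delta .\tag{5.2}$$
The pattern $(-)$ gives the last claim. For the first claim it suffices to find $h\in H_k(\mathcal E)$ with $\|R-h\|_2\le C\delta$, and to let $K$ be the principal logarithm of $Rh^{-1}$. Recall that $\phi$ and $\phi^\circ$ have the same cumulants of order at least two.

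*Case $\mathcal E=\mathcal V$ or $\mathcal S$.* Take $h=R$.

*Case $\mathcal E=\mathcal G_f$ or $\mathcal G_{b,0}$.* By Fact 2.2, (5.2) applies to $s=(-,-)$, so
$$\|R-\bar R\|_2=\|RR^{\mathsf T}-I\|_2\le C\delta .$$
Let $h$ be a real orthogonal polar factor of $\mathrm{Re}\,R$. It is a unitary nearest to $\mathrm{Re}\,R$ in Frobenius norm, so $\|R-h\|_2\le2\|R-\mathrm{Re}\,R\|_2\le C\delta$.

*Case $\mathcal E=\mathcal N_m$.* The state is not Gaussian, so (5.2) applies to some pattern of length $p\ge3$. Put $\lambda_j=\max_i|R_{ij}|$. Then
$$\|T_s(R)-T_s(I)\|_2^2\ \ge\ 2k-2\sum_{i,j}|R_{ij}|^p\ \ge\ 2\sum_j(1-\lambda_j).$$
For small $\delta_0$, every $\lambda_j^2$ exceeds $1/2$, so the column maxima lie in distinct rows. Replace each of these entries by its phase $\zeta_j$, and all other entries by zero. The result is a monomial unitary $h_0$ with
$$\|R-h_0\|_2^2=2\sum_j(1-\lambda_j)\le C\delta^2 .$$
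If $m=\infty$, take $h=h_0$.

Otherwise, let $d(s)$ be the number of minus signs in $s$ less the number of plus signs. Applying $\zeta^N$ to a state multiplies $\kappa_s$ by $\zeta^{d(s)}$. Since cumulants determine $\phi^\circ$, the integer $m$ is the greatest common divisor of the $d(s)$ over some finite set of patterns with $\kappa_s(\phi^\circ)\ne0$. These patterns have length $p\ge2$, because $\phi^\circ$ has zero mean.

For $p\ge2$, changing one tensor factor at a time gives $\|T_s(R)-T_s(h_0)\|_2\le p\|R-h_0\|_2$. Indeed, at each step the unchanged factors make the terms for different $j$ orthogonal. Together with (5.2), this yields
$$\sum_j|\zeta_j^{d(s)}-1|^2=\|T_s(h_0)-T_s(I)\|_2^2\le C\delta^2 .$$
Writing $m$ as an integer combination of the $d(s)$, we get $\sum_j|\zeta_j^m-1|^2\le C\delta^2$. Rounding $\zeta_j$ to the nearest element of $\mu_m$ moves it by at most $|\zeta_j^m-1|$, and produces the required $h$. ∎

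### 5.3 The effect on other states

Near $H_k(\mathcal E)$, the function $f_\psi$ depends on $\psi$ essentially through three quantities: the charge $q$ of $\psi^\circ$, the mean particle number $\nu$ of $\psi^\circ$, and $\|\alpha(\psi)\|^2$. All three add under tensor products.

**Lemma 5.3.** *Let $\psi$ be light-tailed with $\psi^\circ\in\mathcal E$ and mean $\alpha$. If $R=e^Kh$ with $h\in H_k(\mathcal E)$ and $K$ skew-Hermitian, then*
$$\Big|f_\psi(R)-\theta(h)^q\exp\big(\nu\,\mathrm{tr}K+\mathrm i\|\alpha\|^2\,\mathrm{Im}(\mathbf 1^{\mathsf T}R\mathbf 1)\big)\Big|\le C\big(\|K\|_2+\|\alpha\|\,\|R\mathbf 1-\mathbf 1\|\big).$$

*Proof.* Put $w=(\psi^\circ)^{\otimes k}$. We have $\pi(e^K)=e^X$, where $X=\sum_{i,j}K_{ij}G_{ij}$ and $G_{ij}=\sum_\ell a^\dagger_{i,\ell}a_{j,\ell}$.

The vector $(G_{ij}-\nu\delta_{ij})w$ has norm at most $C$. Because $\psi^\circ$ has zero mean, this vector lies in $(\psi^\circ)^\perp$ on copies $i$ and $j$, and is proportional to $\psi^\circ$ on every other copy. Vectors belonging to different sets $\{i,j\}$ are therefore orthogonal, and
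$$\|(X-\nu\,\mathrm{tr}K)w\|\le C\|K\|_2 .\tag{5.3}$$
The operator $X-\nu\,\mathrm{tr}K$ is skew-adjoint. Integrating its unitary flow and using Lemma 4.3 gives
$$\|\pi(R)w-\theta(h)^qe^{\nu\,\mathrm{tr}K}w\|\le C\|K\|_2 .\tag{5.4}$$
This proves the lemma when $\alpha=0$.

In general, $v_\psi=D(\mathbf 1\otimes\alpha)w$. Put $\gamma=(R\mathbf 1-\mathbf 1)\otimes\alpha$. The Weyl relations give
$$f_\psi(R)=\exp\big(\mathrm i\|\alpha\|^2\,\mathrm{Im}(\mathbf 1^{\mathsf T}R\mathbf 1)\big)\,\langle D(-\gamma)w\,|\,\pi(R)w\rangle .$$
The same orthogonality, now for single copies, shows that
$$\|D(-\gamma)w-w\|\le\|(\gamma\cdot a^\dagger-\bar\gamma\cdot a)w\|\le C\|\gamma\| .$$
Combining this with (5.4) finishes the proof. ∎

## 6 Lower bounds

### 6.1 Light-tailed reservoirs

Let $\phi$ be a light-tailed pure state. Call a light-tailed pure state $\chi$ *admissible for $\phi$* if $\chi^\circ\in\mathcal E(\phi^\circ)$, and if $\alpha(\chi)=0$ whenever $\alpha(\phi)=0$. If $\phi$ is fermionic or Gaussian, the admissible states are exactly the members of $\mathcal E(\phi)$.

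**Proposition 6.1.** *Let $\mathcal C$ satisfy (F1) and (F2), and let $\phi$ be a light-tailed pure member. If $\chi$ is admissible for $\phi$ and $\mathrm{sdist}(\chi,\mathcal C)\ge\varepsilon>0$, then $t_{\mathcal C}(n,\varepsilon)=\Omega(\sqrt{n/\log n})$.*

*Proof.* Put $\mathcal E=\mathcal E(\phi^\circ)$. We choose a large fixed $J$ and an admissible $\omega$ such that $\psi=\chi\otimes\omega$ and $\psi'=\phi^{\otimes J}$ have the same values of $q$, $\nu$, and $\|\alpha\|^2$.

If $\alpha(\phi)\ne0$, a coherent state supplies the missing amount of $\|\alpha\|^2$ without affecting $q$ or $\nu$. If $\mathcal E=\mathcal V$, nothing more is needed. Otherwise $\nu(\phi)>0$, so the deficit $\nu_*=J\nu(\phi)-\nu(\chi)$ can be made as large as we like. We supply it as follows.

- For $\mathcal S$ and $\mathcal N_\infty$, the deficit is an integer equal to the missing charge. Use $|1\rangle^{\otimes\nu_*}$.
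- For $\mathcal G_{b,0}$ and $\mathcal N_1$, all charges vanish. Use a squeezed vacuum with mean photon number $\nu_*$.
- In the remaining cases the modulus satisfies $2\le m<\infty$. Let $l$ be the largest integer not exceeding $\nu_*$ in the missing residue class. Use $|1\rangle^{\otimes l}\otimes(\cos\vartheta\,|0^m\rangle+\sin\vartheta\,|1^m\rangle)$ with $m\sin^2\vartheta=\nu_*-l$. For fermions with $m=2$, this state is Gaussian.

Now $\psi'$ is a member and $\mathrm{sdist}(\psi,\mathcal C)\ge\varepsilon$. Suppose $1-|f_\phi(R)|^2\le\delta^2\le\delta_0^2$. By Lemmas 5.2 and 5.3, $f_\psi(R)$ and $f_{\psi'}(R)$ are within $C\delta$ of the same number of modulus one. So (3.1) holds for a constant $\delta$ independent of $k$.

It remains to bound the net. On the $N$-particle sector, $\|\pi(R)-\pi(R')\|\le N\|R-R'\|_{\mathrm{op}}$. Hence
$$\|\pi(R)v_\phi-\pi(R')v_\phi\|\le Ck\,\|R-R'\|_{\mathrm{op}} .$$
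For $\eta\le1$, the group $\mathrm U(k)$ has an $\eta$-net of size at most $(3/\eta)^{2k^2}$ in operator norm. Thus $\log L=O(k^2\log k)$ for $k\ge2$. Theorem 3.2 gives $t_{\mathcal C}(n,\varepsilon)>k$ whenever $n\ge Ck^2\log k$. ∎

### 6.2 Bright reservoirs

**Proposition 6.2.** *Let $c\in\{0,1\}$. Let $\mathcal C$ be a bosonic family satisfying (F1) and (F2) that contains the single-mode state $D(c\sqrt l)|l\rangle$ for every $l$. Let $\psi$ be pure with $\mathrm{sdist}(\psi,\mathcal C)\ge\varepsilon>0$. If $c=0$, assume that $\psi$ has a definite particle number. Then $t_{\mathcal C}(n,\varepsilon)\ge n/2-O(1)$.*

*Proof.* If $c=0$, let $H$ be the group of monomial unitaries, and let $\psi'$ be the single-mode Fock state with the same particle number as $\psi$. If $c=1$, let $H$ be the group of permutation matrices, and let $\psi'$ be the vacuum. By Lemma 4.3, $f_\psi\overline{f_{\psi'}}=1$ on $H$.

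Take $M=2k$ and $\Phi=(D(c\sqrt l)|l\rangle)^{\otimes M}$. Apply heterodyne detection to $\pi(S)v_\Phi$ and divide the outcomes by $\sqrt l$. This gives vectors $SX_1^{(l)},\dots,SX_M^{(l)}\in\mathbb C^k$, where the law of the $X_b^{(l)}$ does not depend on $S$.

The heterodyne outcome of $|l\rangle$ has a uniform phase, and its squared modulus has the $\mathrm{Gamma}(l+1)$ distribution. We may therefore couple the variables so that $X_b^{(l)}\to X_b$ almost surely as $l\to\infty$, where the $X_b$ are independent and uniform on the torus
$$\mathbb T=\{c\mathbf 1+y:\ |y_1|=\dots=|y_k|=1\}.$$

*Noiseless samples identify the frame.* Call a unit row vector $u$ *good* if $|uX-c|=1$ for all $X\in\mathbb T$. Comparing Fourier coefficients in $|c(u\mathbf 1-1)+uy|^2=1$ gives $c(u\mathbf 1-1)=0$ and $u_i\bar u_j=0$ for $i\ne j$. So a unitary whose rows are all good lies in $H$.

If $u$ is not good, the equation $|uX-c|=1$ defines a semialgebraic subset of $\mathbb T$ of dimension at most $k-1$. Consider the tuples $(u,X_1,\dots,X_M)$ in which $u$ is not good but satisfies all $M$ equations. They form a semialgebraic set of dimension at most
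$$(2k-1)+M(k-1)<Mk .$$
Its projection to $\mathbb T^M$ has measure zero. Almost surely, then, every unitary that maps all the $X_b$ into $\mathbb T$ lies in $H$.

*The estimator.* Output the element $x$ of a $(1/l)$-net of $\mathrm U(k)$ that minimizes the sum of the Euclidean distances from $x^{-1}SX_b^{(l)}=R^{-1}X_b^{(l)}$ to $\mathbb T$. Comparison with the net point nearest to $S$ shows that this minimum tends to zero almost surely, uniformly in $S$. By compactness, the distance from $R$ to $H$ does the same.

Dominated convergence now gives the hypothesis of Lemma 3.1 for large $l$. The reservoir has only $2k$ modes, and the bound follows. ∎

### 6.3 Pure families

*Proof of Theorem 1.6.* Choose a light-tailed $\phi$ by Lemma 4.2, so that $\mathcal C\subsetneq\mathcal E(\phi)$. If some state admissible for $\phi$ is not a member, then (F3) and Proposition 6.1 finish the proof. Assume therefore that every admissible state is a member. Since $\mathcal C$ is closed, the admissible states are not dense in $\mathcal E(\phi)$. In particular, $\phi$ is bosonic and non-Gaussian.

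We claim that $\alpha(\phi)\ne0$. Otherwise the admissible states are the light-tailed zero-mean states of $\mathcal E(\phi)=\mathcal N_m$, and we show that these are dense. Finite superpositions of Fock states are dense in $\mathcal N_m$, and they have zero mean if $m\ge2$.

If $m=1$, let $\chi$ be such a superposition with mean $\alpha\ne0$, and let $\tau\in(0,1)$. In the mode along $\alpha$, take $\xi=\cos\vartheta\,|l\rangle-\sin\vartheta\,|l+1\rangle$. For large $l$, we can choose $\vartheta$ so that $\xi$ has mean $-(1-\tau)\alpha/\tau$, and no ladder operator connects $\xi$ to $\chi$. Then $\sqrt{1-\tau}\,\chi+\sqrt\tau\,\xi$ has zero mean and tends to $\chi$ as $\tau\to0$. This proves the claim.

Consequently every displaced Fock state is admissible, and hence a member. Apply Proposition 6.2 with $c=1$ to any pure nonmember. ∎

*Proof of Theorem 1.4.* The first statement is Lemma 4.1. For the converse, choose $\phi$ by Lemma 4.2, and choose $\chi\in\mathcal E(\phi)\setminus\mathcal C$. By (F3), $\mathrm{sdist}(\chi,\mathcal C)>0$. If $\phi$ is fermionic or Gaussian, Proposition 6.1 applies.

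It remains to treat a non-Gaussian bosonic $\phi$ with arbitrary tails. Here $\mathcal E(\phi)=\mathcal N_m$ with $m=m(\phi)$. Let $F$ be the Bargmann function of $\phi$, and let $z_*$ be one of its zeros. If $|f_\phi(R)|=1$, then
$$\prod_jF\Big(\sum_iR_{ij}z_i\Big)=f_\phi(R)\prod_iF(z_i).\tag{6.1}$$

Fix $j$. The left side vanishes on the affine space $\{\sum_iR_{ij}z_i=z_*\}$, so some factor $F(z_i)$ vanishes identically there. If column $j$ had two nonzero entries, every $z_i$ would take all values on this space, forcing $F=0$. Thus $R$ is monomial. Each of its nonzero entries $\zeta$ then satisfies $\zeta^N\phi\propto\phi$, so $R\in H_k(\mathcal N_m)$.

Choose $J$ and $l$ so that $\psi=\chi\otimes|1\rangle^{\otimes l}$ and $\psi'=\phi^{\otimes J}$ have equal charge. This is possible also for $m=\infty$, since $\phi$ is not the vacuum. Lemma 4.3 and Corollary 3.3 complete the proof. ∎

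### 6.4 Mixed families

*Proof of Theorem 1.7.* The families $\mathcal M_m$ are testable by Lemma 4.1. Conversely, choose a mixed member $\rho$ for which $m=m(\rho)$ is minimal under divisibility. Since $m(\rho\otimes\sigma)=\gcd(m(\rho),m(\sigma))$, we have $\mathcal C\subseteq\mathcal M_m$.

Suppose $|f_\rho(R)|=1$. Then $\pi(R)$ is a scalar on the support of $\rho^{\otimes k}$. Take two orthogonal vectors $\phi,\phi'$ in the support of $\rho$, of definite parity in the fermionic case. For each $j$, the operator $\pi(R)$ multiplies two vectors by the same phase: $\phi^{\otimes k}$, and the vector obtained from it by putting $\phi'$ in copy $j$.

For bosons, divide the two resulting identities of the form (6.1). The ratio $G$ of the Bargmann functions of $\phi'$ and $\phi$ is a nonconstant meromorphic function, and $G(\sum_iR_{ij}z_i)=G(z_j)$. Hence $R_{ij}=0$ for $i\ne j$.

For fermions, choose a pattern with $\kappa_s(\phi')\ne\kappa_s(\phi)$. The cumulant tensors of the two product vectors are both invariant under $R$. So is their difference $(\kappa_s(\phi')-\kappa_s(\phi))\otimes e_j^{\otimes p}$, and again $Re_j\propto e_j$.

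Thus $R$ is diagonal. Each $(R_{jj})^N$ is a scalar on the support of $\rho$, so $R_{jj}\in\mu_m$. Any $\psi\in\mathcal M_m$ with particle number $q$ modulo $m$ therefore has $f_\psi(R)=(\det R)^q$.

If there is a state $\chi\in\mathcal M_m\setminus\mathcal C$, choose $\psi=\chi\otimes|1\rangle\langle1|^{\otimes l}$ and $\psi'=\rho^{\otimes J}$ with equal $q$. By (F3) and Corollary 3.3, $\mathcal C$ is not testable. ∎

### 6.5 Hard instances for sampling states and permanents

*Proof of Theorem 1.8.* All four families satisfy (F1) and (F2). In cases 1–3, we exhibit admissible states whose stable distance tends to one, and apply Proposition 6.1.

**Boson sampling.** Take $\phi=|1\rangle$, whose envelope is $\mathcal N_\infty$. In any member, the first mode has mean photon number at most one. Markov's inequality gives $\mathrm{sdist}(|l\rangle,\mathcal C)\ge1-1/l$.

**Gaussian boson sampling.** Take $\phi$ to be the given squeezed vacuum, whose envelope is $\mathcal G_{b,0}$. The mean photon number of the first mode is again bounded over all members. Let $\chi$ be a squeezed vacuum with squeezing tending to infinity. Its photon number exceeds any fixed threshold with probability tending to one, so $\mathrm{sdist}(\chi,\mathcal C)\to1$.

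**Fermion sampling.** The four-mode input $\phi$ is non-Gaussian and has envelope $\mathcal N_\infty$. Take the $l$-particle state
$$\chi=\frac1{\sqrt{l+1}}\sum_{y=0}^l|1^y0^{l-y}\rangle|0^y1^{l-y}\rangle ,$$
in which the number of particles in the first $l$ modes is uniform on $\{0,\dots,l\}$.

In a member, this count is an observable $\sum P_{\ell\ell'}a_\ell^\dagger a_{\ell'}$ of the input state, where $P$ is a projector of rank $l$. The orthogonality argument behind (5.3), applied to the input blocks of at most four modes, bounds its variance by $O(\|P\|_2^2)=O(l)$. By Chebyshev's inequality, the count lies in a window of width $2l^{2/3}$ with probability $1-O(l^{-1/3})$. That window has probability $O(l^{-1/3})$ in $\chi$. Hence $\mathrm{sdist}(\chi,\mathcal C)\to1$.

**Permanents.** Let $\psi$ be the two-photon state whose Bargmann function is $F\propto z_1^2+z_2^2+z_3^2$. By Proposition 6.2 with $c=0$, it suffices to show that $\mathrm{sdist}(\psi,\mathcal C)>0$.

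The Bargmann function of a member is a product of linear forms. Heterodyne detection of all but the first three modes fixes the other variables. It thus writes the three-mode marginal as a mixture of states whose Bargmann functions are products of affine forms.

If the stable distance were zero, some such functions $F_b$ would converge to $F$ locally uniformly. By Hurwitz's theorem they would have zeros tending to the origin. Each of these zeros lies on an affine plane on which $F_b$ vanishes, and a subsequence of the planes converges to a plane through the origin on which $F$ vanishes. A nondegenerate quadratic form in three variables vanishes on no plane, so this is impossible. ∎

## References

[BCWW26] J. Briët, D. Castro-Silva, M. Walter, F. Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.

[BMEL25] L. Bittel, A. A. Mele, J. Eisert, L. Leone. Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography. *PRX Quantum*, 2025.

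[BR97] O. Bratteli, D. W. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*. Springer, 2nd edition, 1997.

[BRS07] S. D. Bartlett, T. Rudolph, R. W. Spekkens. Reference frames, superselection rules, and quantum information. *Rev. Mod. Phys.* 79, 2007.

[Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[Cue20] J. Cuesta. A stable quantum Darmois–Skitovich theorem. *J. Math. Phys.* 61, 2020.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[GNW21] D. Gross, S. Nezami, M. Walter. Schur–Weyl duality for the Clifford group with applications. *Commun. Math. Phys.* 385, 2021.

[GWM+25] F. Girardi, F. Witteveen, F. A. Mele, L. Bittel, S. F. E. Oliviero, D. Gross, M. Walter. Is it Gaussian? Testing bosonic quantum states. Preprint, 2025.

[HM13] A. W. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60, 2013.

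[HMH+23] J. Haferkamp, F. Montealegre-Mora, M. Heinrich, J. Eisert, D. Gross, I. Roth. Efficient unitary designs with a system-size independent number of non-Clifford gates. *Commun. Math. Phys.* 397, 2023.

[How95] R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In *The Schur Lectures (1992)*, 1995.

[Hud74] R. L. Hudson. When is the Wigner quasi-probability density non-negative? *Rep. Math. Phys.* 6, 1974.

[IOP+26] V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, A. Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113.

[KMP04] A. Kitaev, D. Mayers, J. Preskill. Superselection rules and quantum protocols. *Phys. Rev. A* 69, 2004.

[LM16] J. Lukkarinen, M. Marcozzi. Wick polynomials and time-evolution of cumulants. *J. Math. Phys.* 57, 2016.

[MS13] I. Marvian, R. W. Spekkens. The theory of manipulations of pure state asymmetry: I. *New J. Phys.* 15, 2013.

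[SW22] M. Soleimanifar, J. Wright. Testing matrix product states. *SODA*, 2022.

[vLWW23] L. van Luijk, R. F. Werner, H. Wilming. Covariant catalysis requires correlations and good quantum reference frames degrade little. arXiv:2301.09877.

[WL26] M. West, M. Larocca. Fermionic Gaussianity can be tested with mode-independent sample-complexity. arXiv:2610.02050.

[YMST24] K. Yamaguchi, Y. Mitsuhashi, T. Shitara, H. Tajima. Quantum geometric tensor determines the pure-state i.i.d. conversion rate in the resource theory of asymmetry for any compact Lie group. arXiv:2411.04766.

[YPH+26] M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto, A. A. Mele. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270.
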